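# On the Expressiveness of ReLU Neural Networks With Algebraic Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averkov, Hojny, and Merkert [ICLR 2025] proved logarithmic depth lower bounds for ReLU networks that represent $F_n=\max\{0,x_1,\dots,x_n\}$ with restricted denominators, and asked whether irrational weights can save layers. Over fields, two hidden layers are now known to suffice. We show that over rings, irrational weights do save layers, even when they provide no denominators at all. Certain integer multiples of $F_n$ need $\log_3 n+O(1)$ hidden layers with weights in $\mathbb Z[\sqrt2]$, but more than $1.08\log_3 n-1$ with integer weights. Higher roots of $2$ raise the factor above $1.179$. We also prove a lower bound for all real number fields, using Lubin–Tate formal groups. It implies that multiplying $F_n$ by $2$ saves at most as many layers as the degree of the field. Finally, for $n=2^k$, we determine exactly which multiples of $F_n$ are representable with $k$ hidden layers.

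## 1 Introduction

The number of layers that a ReLU network needs to represent a function exactly depends on which weights are allowed. The standard test function is $F_n=\max\{0,x_1,\dots,x_n\}$. With integer weights, it needs exactly $\lceil\log_2(n+1)\rceil$ hidden layers (Arora et al., 2018; Haase et al., 2023). Averkov et al. (2025) showed that $\lceil\log_p(n+1)\rceil$ hidden layers are necessary if the weights are rational and no denominator is divisible by the prime $p$.

Averkov et al. close with the question of whether real weights can always be replaced, at the same depth, by weights from a subfield over which the function is representable. For two or more hidden layers, the answer is yes, because $F_n$ has a rational network with two hidden layers (Brunck et al., 2026; Tallavarjula & Rastegar, 2026; Zimmermann, 2026). So the depth hierarchy collapses over fields. It persists over rings such as $\mathbb Z$, where the question takes the following form.

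**Question 1.** Let $R\subseteq\mathbb R$ be a ring with $R\cap\mathbb Q=\mathbb Z$, and let $f$ be representable with integer weights. If $k$ hidden layers suffice for $f$ with weights in $R$, do they suffice with weights in $\mathbb Z$?

The known ways of saving layers rely on dividing by integers, which such a ring does not permit. Nevertheless, the answer is negative, and the gap is a constant factor.

Let $k_R(f)$ be the least number of hidden layers of a network that represents $f$ with weights in $R$. For an integer $d\ge2$, put
$$c_d=d\log_2\Bigl(1+\frac1d\Bigr),\qquad \rho_d=\log_23-\frac{\log_23-1}{c_d}.$$
The numbers $c_d$ increase from $1.169\ldots$ to $\log_2e=1.442\ldots$. The numbers $\rho_d$ increase from $\rho_2=1.084\ldots$ to $\log_23-\ln\frac32=1.179\ldots$.

**Theorem 2.** *For all integers $d\ge2$ and $n\ge1$, there is an integer $v\geq 0$ such that $f=2^vF_n$ satisfies*
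$$\log_3(n+1)\le k_{\mathbb Z[2^{1/d}]}(f)\le\log_3(n+1)+\log_2(4d+6)$$
*and*
$$k_{\mathbb Z}(f)\ge\rho_d\log_3(n+1)-1.$$
*The last bound remains valid if all rational weights with odd denominators are allowed.*

As a concrete instance, $2\max\{0,x_1,\dots,x_{64}\}$ needs at least six hidden layers over $\mathbb Z$ and exactly five over $\mathbb Z[\sqrt2]$; see Example 16. Theorem 2 combines a construction with a lower bound.

**Theorem 3.** *Let $R\subseteq\mathbb R$ be a ring, let $d\ge2$ and $j\ge0$ be integers, and let $\lambda\in R$ be positive with $\lambda^d\in2R$. Then $k_R(\lambda^jF_n)\le k$ whenever*
$$2^k\ \ge\ (n+1)\Bigl(\frac d{d+1}\Bigr)^j+2(d+1)(n+1)^{\log_32}.$$

**Theorem 4.** *Let $K\subseteq\mathbb R$ be a number field with ring of integers $\mathcal O_K$. Let $\mathfrak p$ be a prime ideal of $\mathcal O_K$ with valuation $\nu$ and residue field of size $p^\varphi$, where $p$ is prime. Put $R_{\mathfrak p}=\{a\in K:\nu(a)\ge0\}$. For every non-zero $\lambda\in R_{\mathfrak p}$,*
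$$k_{R_{\mathfrak p}}(\lambda F_n)\ \ge\ \lceil\log_p(n+1)\rceil-\varphi\,\nu(\lambda).$$

For $K=\mathbb Q$ and $\lambda=1$, this is the main theorem of Averkov et al. (2025). For weights in $\mathcal O_K$, it shows that each factor $2$ in front of $F_n$ saves at most $[K:\mathbb Q]$ layers. Thus a factor $2$ saves at most one layer over $\mathbb Z$. Over $\mathbb Z[2^{1/d}]$, it saves between $c_d$ and $d$ layers on average, until the barrier $\log_3n$ set by the prime $3$ is reached.

The gain comes from the ramification of the prime $2$, and it occurs in many number fields.

**Corollary 5.** *Let $K\subseteq\mathbb R$ be a number field in which every prime ideal above $2$ is ramified. Let $f=2^vF_n$ with $v=\lceil\frac12\log_3(n+1)\rceil$. Then $k_{\mathcal O_K}(f)=\log_3n+O_K(1)$, whereas $k_{\mathbb Z}(f)\ge\rho_2\log_3(n+1)-1$.*

This covers $\mathbb Q(\sqrt D)$ for all positive squarefree $D\equiv2,3\pmod 4$. In contrast, $2$ splits in $\mathbb Q(\sqrt{17})$, so there Theorem 4 gives the same bound for $f$ as over $\mathbb Z$.

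In the first dimension in which $k$ hidden layers fail for $F_n$, we obtain an exact criterion.

**Theorem 6.** *Let $K\subseteq\mathbb R$ be a number field, let $\lambda\in\mathcal O_K$, and let $n=2^k$ with $k\ge2$. Then $k_{\mathcal O_K}(\lambda F_n)\le k$ if and only if $\lambda^n\in2\mathcal O_K$.*

In particular, the factor $2^{1/n}$ already saves a layer.

**Outline** Section 2 describes our strategy and collects the tools. Sections 3.1 and 3.2 contain the construction, and Section 3.3 develops the obstruction. The main results are proved in Section 3.4. Section 4 lists what remains open.

**Basic Notation for ReLU Networks** Let $\sigma(x)=\max\{0,x\}$. A ReLU network with $k$ hidden layers is a composition of $k+1$ affine maps, with $\sigma$ applied componentwise between consecutive maps. The matrix entries are the *weights*. Widths are arbitrary, and biases may be any real numbers. All rings are subrings of $\mathbb R$ containing $1$.

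Our target functions are positively homogeneous. For such $f$, the identity $f(x)=\lim_{s\to\infty}f(sx)/s$ shows that all biases can be set to zero without changing the weights (cf. Hertrich et al., 2021). We assume this throughout.

For fixed $n$ and $R$, let $G_k$ be the $R$-module of functions $\mathbb R^n\to\mathbb R$ represented with $k$ hidden layers, weights in $R$, and zero biases. Since $g=\sigma(g)-\sigma(-g)$, we have $G_k\subseteq G_{k+1}$. Hence $\max\{g,h\}=g+\sigma(h-g)\in G_{k+1}$ for $g,h\in G_k$.

**Related Literature** The closest construction is that of Bakaev et al. (2026). They cut a tetrahedron, at the midpoints of its edges, into four pyramids over parallelograms. From this they obtain $\log_3n+O(1)$ hidden layers for $F_n$ over $\mathbb Z[1/2]$. We use their idea of replacing three arguments of a maximum by one parallelogram. Our new ingredient is that midpoints are not needed: an even volume suffices, however the factor $2$ is spread over the edges. Rueß et al. (2026) improved the base from $3$ to $6$ with more general denominators.

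Integer multiples of $F_n$ have been studied for two hidden layers and integer weights. Tallavarjula & Rastegar (2026) show that the multiplier $n!$ suffices. Cheng (2026) shows that the least multiplier is $2$ for $n=5$, and is $2$ or $6$ for $n=6$. Irrational weights can be necessary to fit data with a *fixed* architecture (Bertschinger et al., 2023). To our knowledge, Theorem 2 is the first result in which irrationality helps at unrestricted width.

## 2 Proof Strategy and Theoretical Concepts

Haase et al. (2023) and Averkov et al. (2025) view $F_n$ as the support function of the standard simplex. Their obstruction is that its normalized volume is not divisible by $p$.

Our construction turns this around. If a coordinate simplex has even volume, then three of its vertices can be traded for a parallelogram, which costs no more than two vertices. Over $\mathbb Z$, the smallest dilation that makes the volume even is $2$. Over $\mathbb Z[2^{1/d}]$, dilation by $2^{1/d}$ already does so for every $d$-dimensional face. One factor $2$ therefore pays for $d$ rounds of trading.

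For the lower bound, volume modulo $p$ is not enough, since it vanishes for $pF_n$. We instead map functions into a ring of piecewise power series. There, a function with $k$ hidden layers has a vanishing $p^k$-th power modulo a suitable ideal. We choose the map so that multiplying a function by a prime element raises its image to a power, rather than annihilating it.

**Some Basic Notation** We write $e_1,e_2,\dots$ for the standard basis vectors and $[n]=\{1,\dots,n\}$. In the setting of Theorem 4, put $q=p^\varphi$, fix $\pi\in R_{\mathfrak p}$ with $\nu(\pi)=1$ and $\pi>0$, and let $O$ be the completion of $R_{\mathfrak p}$. A vector in $R_{\mathfrak p}^n$ is *primitive* if one of its entries is a unit. Signs and absolute values always refer to the inclusion $K\subseteq\mathbb R$.

### 2.1 Basic Properties of Fans and Formal Groups

**Unimodular Fans** Consider a complete simplicial fan in $\mathbb R^n$ with a chosen generator in $R_{\mathfrak p}^n$ on each ray. We call it *unimodular* if the generators of each maximal cone $C$ form a basis of $R_{\mathfrak p}^n$. The dual basis is denoted by $w_{C,1},\dots,w_{C,n}$, and $W_C$ is the matrix with these columns. They are inner facet normals of $C$.

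The next lemma adapts the usual resolution of toric singularities (Fulton, 1993, Sec. 2.6). We prove it in Appendix A.1.

**Lemma 7.** *Every finite arrangement of linear hyperplanes with normals in $K^n$ is refined by a unimodular fan.*

For a full-dimensional simplicial cone $C$ with inner facet normals $w_1,\dots,w_n$, define the rational function
$$\omega_C(t)=\frac{|\det(w_1,\dots,w_n)|}{\prod_{i}w_i^\top t}.$$
It is the Laplace transform of the dual cone. We use the following classical property.

**Theorem 8** (see Brion, 1997; Barvinok, 2008). *If a full-dimensional simplicial cone $C$ is subdivided into full-dimensional simplicial cones $C_1,\dots,C_s$, then $\omega_C=\omega_{C_1}+\dots+\omega_{C_s}$.*

**Formal Groups** We need one result from local number theory.

**Theorem 9** (Lubin & Tate, 1965). *There are a commutative formal group law $\Phi(X,Y)\in O[[X,Y]]$ and a ring homomorphism $a\mapsto[a](X)$ from $O$ to the endomorphism ring of $\Phi$ such that $[a](X)=aX+(\text{higher terms})$ and $[\pi](X)=\pi X+X^q$.*

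Let $S=O[[t_1,\dots,t_n]]$, and let $\mathfrak t$ be the ideal generated by $t_1,\dots,t_n$. The operations $\Phi$ and $[a]$ make $\mathfrak t$ an $O$-module. Let $E\colon R_{\mathfrak p}^n\to\mathfrak t$ be the linear map into this module with $E(e_i)=t_i$. Thus
$$E(u+v)=\Phi(E(u),E(v)),\qquad E(av)=[a](E(v)),\qquad E(v)=v^\top t+(\text{higher terms}).\tag{1}$$
Since $\Phi(X,0)=X$ and $X$ divides $[a](X)$, we have
$$E(u+aw)\equiv E(u)\pmod{E(w)}\qquad\text{for } u,w\in R_{\mathfrak p}^n,\ a\in R_{\mathfrak p}.\tag{2}$$

### 2.2 A Counting Criterion for Functions Representable With $k$ Hidden Layers

A *type* is a non-zero sequence $m=(m_0,m_1,\dots)$ of non-negative integers with finite support. Let $\mathcal M(m)$ be the set of integer linear combinations of maxima that have, for each $\ell$, exactly $m_\ell$ arguments taken from $G_\ell$. We say that these arguments have *level* $\ell$. The *cost* of the type is
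$$\operatorname{cost}(m)=\sum_\ell m_\ell2^\ell.$$
The following is a form of Kraft's inequality.

**Lemma 10.** *If $\operatorname{cost}(m)\le2^k$, then $\mathcal M(m)\subseteq G_k$.*

*Proof.* Suppose that the lowest occupied level is $\ell<k$. Group its arguments into pairs, repeating one if necessary, and replace each pair by its maximum, which has level $\ell+1$. This rounds the cost up to a multiple of $2^{\ell+1}$, so the cost remains at most $2^k$. Eventually a single argument of level $k$ remains. ∎

## 3 Results and Proofs

In Sections 3.1 and 3.2, $R$ is an arbitrary ring. In Section 3.3, we take $R=R_{\mathfrak p}$.

### 3.1 Simplices of Even Volume

Fix $r\ge3$, and consider functions of $(x,y)\in\mathbb R^r\times\mathbb R$. The variable $y$ will later stand for all other arguments of a larger maximum. For $u_0,\dots,u_r\in R^r$, write
$$\langle u_0,\dots,u_r\rangle=\max\{y,\,u_0^\top x,\dots,u_r^\top x\}.$$
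Let $\mathcal N$ be the group of integer linear combinations of functions
$$\max\{y,\ l_0+\sigma(l_1)+\sigma(l_2),\ l_3,\dots,l_r\},\tag{3}$$
where the $l_i$ are linear forms in $x$ with coefficients in $R$. The second argument in (3) is the support function of a possibly degenerate parallelogram. Taking $l_2=0$ shows that $\mathcal N$ contains every maximum of $y$ and $r$ such linear forms. We write $\equiv$ for congruence modulo $\mathcal N$.

**Lemma 11.** *The following rules hold for points of $R^r$. In each rule, the dots stand for the same remaining points throughout.*

- *(Cut) If $v$ lies on the segment from $u$ to $u'$, then $\langle u,u',\dots\rangle\equiv\langle u,v,\dots\rangle+\langle v,u',\dots\rangle$.*
- *(Flip) If $u+u'=v+v'$, then $\langle u,v,v',\dots\rangle\equiv-\langle u',v,v',\dots\rangle$.*
- *(Slide) If $w\in R^r$ is a real multiple of $u'-u$, then $\langle u,u',v,\dots\rangle\equiv\langle u+w,u'+w,v+w,\dots\rangle$.*

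*Proof.* Fix $(x,y)$, and write $u$ for $u^\top x$, and so on. Let $z$ be the maximum of $y$ and the remaining linear forms. For each rule we give an equality of multisets. Applying $\max\{z,\cdot\}$ to all entries and summing then proves the rule, because every term not appearing in the rule has the form (3).

For (Cut), the number $v$ lies between $u$ and $u'$, so
$$\{\max(u,v),\ \max(v,u')\}=\{\max(u,u'),\ v\}.$$

For (Flip), we have $\min(u,u')\le\max(v,v')$, so
$$\{\max(u,v,v'),\ \max(u',v,v')\}=\{\max(u,u',v,v'),\ \max(v,v')\}.$$
Here $\max(u,u',v,v')=u+\sigma(v-u)+\sigma(v'-u)$.

For (Slide), the case of the zero vector $w$ is trivial. Otherwise, after possibly exchanging $u$ and $u'$, the vector $w$ is a positive multiple of $u'-u$. With $T=\max(u,u',v)$, we claim that
$$\{T,\ \max(u',v)+\sigma(w),\ \max(u,v)+w\}=\{T+w,\ \max(u,v)+\sigma(w),\ \max(u',v)\}.$$
If $w\ge0$, then $T=\max(u',v)$. If $w\le0$, then $T=\max(u,v)$. In both cases the claim is immediate. ∎

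Let $c(v_1,\dots,v_r)$ be the class of $\langle0,v_1,\dots,v_r\rangle$ modulo $\mathcal N$. It is symmetric in its arguments, and we omit arguments that do not change. The next lemma shows that $c$ behaves like a determinant modulo $2$.

**Lemma 12.** *For vectors in $R^r$, the following hold.*

1. $c(v_1\pm v_2,v_2)=c(v_1,v_2)$.
2. $c(-v_1)=c(v_1)$, *and* $2c(v_1)=0$.
3. $c(2v_1)=0$.
4. $c(v_1,v_2+w)=c(v_1,v_2)$ *for every* $w\in R^r$ *that is a real multiple of* $v_1$.
5. $c(v_1,av_2)=c(av_1,v_2)$ *for every non-zero* $a\in R$.

*Proof.* 1. Apply (Flip) to $v_1$ and the pair $0,v_3$. This replaces $v_1$ by $v_3-v_1$. Apply (Flip) to this new point and the pair $v_2,v_3$. This replaces it by $v_1+v_2$, and the two signs cancel. The case of the minus sign follows by substitution.

2. By part 1,
$$c(v_1,v_2)=c(v_1+v_2,v_2)=c(v_1+v_2,-v_1)=c(v_2,-v_1),$$
which gives the first claim. Then (Flip) and part 1 give
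$$c(v_1,v_2)=-c(v_2-v_1,v_2)=-c(-v_1,v_2)=-c(v_1,v_2).$$

3. By (Cut), $\langle0,2v_1,v_2,\dots\rangle\equiv\langle0,v_1,v_2,\dots\rangle+\langle v_1,2v_1,v_2,\dots\rangle$. By (Slide) with $w=-v_1$, the last term has class $c(v_1,v_2-v_1)=c(v_1,v_2)$. Now use part 2.

4. Slide the points $0,v_1,v_2$ by $w$. Then slide the points $w,v_1+w,v_3$ by $-w$. This shows that $c(v_1,v_2,v_3)=c(v_1,v_2+w,v_3-w)$ for every $v_3$. Together with part 1,
$$c(v_1,v_2,v_3)=c(v_1,v_2,v_3-v_2)=c(v_1,v_2+w,v_3-v_2-w)=c(v_1,v_2+w,v_3).$$

5. Three applications of part 4 give
$$c(v_1,av_2)=c(v_1+v_2,av_2)=c(v_1+v_2,-av_1)=c(v_2,-av_1).$$
By part 2 and symmetry, this equals $c(av_1,v_2)$. ∎

The first step in part 5 shears by the factor $1/a$. This is allowed although $1/a$ need not lie in $R$, because all points stay in $R^r$.

**Proposition 13.** *Let $r\ge3$, and let $a_1,\dots,a_r\in R$ be non-zero with $a_1\cdots a_r\in2R$. Then $\max\{y,0,a_1x_1,\dots,a_rx_r\}$ is an integer linear combination of functions of the form (3), with coefficients summing to $1$. The identity remains true if $y$ is deleted from every maximum.*

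*Proof.* Write $a_1\cdots a_r=2b$ with $b\in R$. Parts 5 and 3 of Lemma 12 give
$$c(a_1e_1,\dots,a_re_r)=c(2be_1,e_2,\dots,e_r)=0.$$
For fixed $x$, taking $y$ large shows that the coefficients sum to $1$. Taking $y$ very negative gives the last claim. ∎

### 3.2 Trading Factors for Layers

Let $d\ge2$, and let $\lambda\in R$ be positive with $\lambda^d\in2R$. Multiplying a maximum by $\lambda$ scales all of its arguments at once. A single factor $\lambda$ therefore pays for many applications of Proposition 13.

For a type $m$, define the type $m'$ by
$$b_\ell=\max\Bigl\{0,\Bigl\lceil\frac{m_\ell}{d+1}\Bigr\rceil-1\Bigr\},\qquad m'_\ell=m_\ell-3b_\ell+b_{\ell-1},\tag{4}$$
where $b_{-1}=0$.

**Proposition 14.** *We have $\lambda\,\mathcal M(m)\subseteq\mathcal M(m')$.*

*Proof.* Let $z,g_0,\dots,g_d\in G_\ell$, and let $h$ be any function. Apply Proposition 13 with $r=d+1$ and $(a_1,\dots,a_r)=(\lambda,\dots,\lambda,1)$. Substitute
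$$x_i=g_i-g_0\quad(i\in[d]),\qquad x_{d+1}=z-\lambda g_0,\qquad y=h-\lambda g_0,$$
and add $\lambda g_0$ to both sides. Since the coefficients sum to $1$, this summand can be moved inside every maximum. Hence
$$\max\{h,\,z,\,\lambda g_0,\dots,\lambda g_d\}$$
is an integer linear combination of functions
$$\max\{h,\,s,\,z_1,\dots,z_{d-1}\}\qquad\text{with } s\in G_{\ell+1},\quad z_1,\dots,z_{d-1}\in G_\ell.$$
The same holds without $h$. We call this an *exchange*. It lowers the number of arguments of level $\ell$ by three and adds one of level $\ell+1$.

Now take a maximum of type $m$, and multiply each argument by $\lambda$. If $b_\ell>0$, then $m_\ell\ge b_\ell(d+1)+1$. So we can select $b_\ell$ disjoint blocks of $d+1$ arguments of level $\ell$, and one further argument of that level.

Perform one exchange for each block, in every term obtained so far, with $h$ the maximum of all uninvolved arguments. In the first exchange on level $\ell$, the further argument serves as $z$. In each later one, the function $z_1$ from the preceding exchange serves as $z$; it exists because $d\ge2$. The blocks not yet used are left unchanged. After all levels have been treated, every term has type $m'$. ∎

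### 3.3 A Modular Obstruction From Formal Groups

Fix a network with $k$ hidden layers and weights in $R=R_{\mathfrak p}$ that represents $\lambda F_n$, where $\lambda\in R$ is non-zero. Each preactivation has finitely many gradients, all in $R^n$. Apply Lemma 7 to the hyperplanes normal to the non-zero ones. This yields a unimodular fan $\Sigma$ such that all neurons, and hence also $F_n$, are linear on each cone.

Let $A$ be the $S$-algebra of tuples $\theta=(\theta_C)$ of elements of $S$, indexed by the maximal cones of $\Sigma$, such that
$$\theta_C\equiv\theta_{C'}\pmod{E(w)}$$
whenever $C$ and $C'$ share a facet with primitive normal $w$. If finitely many elements of $A$ have all their entries in $\mathfrak t$, then substituting them into a power series over $O$ preserves these congruences and gives an element of $A$.

Let $g$ be continuous and linear on each maximal cone $C$, with gradient $v_C\in R^n$. Put $E(g)=(E(v_C))_C$. Across a facet with primitive normal $w$, the gradient changes by an element of $Rw$. So $E(g)\in A$ by (2). By (1), for two such functions $g,h$ and $a,b\in R$,
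$$E(ag+bh)\in E(g)A+E(h)A.\tag{5}$$

Finally, define the $S$-linear map
$$I(\theta)=\sum_C\frac{|\det W_C|\ \theta_C}{E(w_{C,1})\cdots E(w_{C,n})}$$
from $A$ to the fraction field of $S$. The ring $A$ and the map $I$ are modeled on piecewise polynomials and their integrals (Brion, 1997), and on the equivariant cobordism of toric varieties (Krishna & Uma, 2013). The factors $|\det W_C|$ are needed because $R$ has positive units other than $1$.

**Proposition 15.** *In this setting, the following hold.*

1. $E(\lambda F_n)^{p^k}\in pA+\mathfrak tA$.
2. $I(A)\subseteq S$.
3. *For every $a\in R$, the constant term of $I(E(aF_n)^n)$ is $a^n$.*

*Proof.* 1. Let $\mathfrak a=pA+\mathfrak tA$. Since $p\in\mathfrak a$, the set
$$J_\ell=\{\theta\in A:\theta^{p^\ell}\in\mathfrak a\}$$
is an ideal. We show by induction that $E(g)\in J_\ell$ for every $R$-linear combination $g$ of the outputs of layer $\ell$, where layer $0$ is the input.

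For $\ell=0$, the function $g$ is linear, so $E(g)\in\mathfrak tA$. For $\ell\ge1$, it suffices by (5) to treat a single neuron $\sigma(g)$ with $E(g)\in J_{\ell-1}$. On each maximal cone, the gradient of $\sigma(g)$ is zero or equals that of $g$. Therefore
$$E(\sigma(g))^{p^\ell}=E(\sigma(g))\,E(g)^{p^\ell-1}.$$
The right-hand side lies in $\mathfrak a$, because $p^\ell-1\ge p^{\ell-1}$.

2. The poles of adjacent cones cancel. The details are in Appendix A.2.

3. Let $v_C$ be the gradient of $F_n$ on $C$. Multiply the formula for $I(E(aF_n)^n)$ by the product of all denominators, and compare homogeneous parts in the lowest degree of that product. By (1) and part 2, the constant term equals
$$a^n\sum_C\omega_C(t)\,(v_C^\top t)^n.$$
Cones on which $F_n=0$ contribute nothing. The region on which $F_n=x_i$ is the simplicial cone with inner normals $e_i$ and $e_i-e_j$ for $j\ne i$. It is subdivided by cones of $\Sigma$. By Theorem 8, the sum is therefore
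$$\sum_{i=1}^n\frac{t_i^{\,n-1}}{\prod_{j\ne i}(t_i-t_j)}.$$
This equals $1$, being the leading coefficient in the Lagrange interpolation formula for $X^{n-1}$. ∎

By part 2 and $S$-linearity, we obtain the following for every $b\in O$:
$$\theta\in bA+\mathfrak tA\quad\Longrightarrow\quad\text{the constant term of } I(\theta)\text{ lies in } bO.\tag{6}$$

### 3.4 Proofs of Main Results

*Proof of Theorem 3.* The function $F_n$ is a maximum of type $(n+1,0,0,\dots)$. We apply Proposition 14 a total of $j$ times.

The step (4) preserves $\sum_\ell m_\ell3^\ell=n+1$. Hence only levels $\ell\le L=\lfloor\log_3(n+1)\rfloor$ are ever occupied. Since $b_\ell\ge m_\ell/(d+1)-1$,
$$\operatorname{cost}(m')=\operatorname{cost}(m)-\sum_{\ell=0}^Lb_\ell2^\ell\le\frac d{d+1}\operatorname{cost}(m)+2^{L+1}.$$
Summing the geometric series, we find that $\lambda^jF_n\in\mathcal M(m)$ for a type $m$ with
$$\operatorname{cost}(m)\le(n+1)\Bigl(\frac d{d+1}\Bigr)^j+(d+1)2^{L+1}.$$
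As $2^L\le(n+1)^{\log_32}$, this is at most $2^k$. Lemma 10 completes the proof. ∎

*Proof of Theorem 4.* Multiplying the output weights by a unit, we may assume that $\lambda=\pi^s$, where $s=\nu(\lambda)$. Suppose that $k$ hidden layers suffice, and use the setting of Section 3.3.

Let $\theta=E(F_n)$. Since $[\pi](X)=\pi X+X^q$, we have $E(\pi^sF_n)\equiv\theta^{q^s}\pmod{\pi A}$. As $p\in\pi O$, part 1 of Proposition 15 gives
$$\theta^{q^sp^k}\in\pi A+\mathfrak tA.$$
If $n\ge q^sp^k$, then $\theta^n$ lies in this ideal as well. By (6), the constant term of $I(\theta^n)$ is then divisible by $\pi$. But it equals $1$ by part 3 of Proposition 15. Hence $n+1\le q^sp^k=p^{k+\varphi s}$. ∎

*Proof of Theorem 2.* Let
$$v=\Bigl\lceil\frac{\log_2(n+1)-\log_3(n+1)}{c_d}\Bigr\rceil.$$
Apply Theorem 3 with $\lambda=2^{1/d}$ and $j=dv$. We have
$$(n+1)\Bigl(\frac d{d+1}\Bigr)^{dv}=(n+1)2^{-c_dv}\le(n+1)^{\log_32}.$$
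So $\lceil\log_3(n+1)+\log_2(2d+3)\rceil$ hidden layers suffice over $\mathbb Z[2^{1/d}]$.

For the lower bound over this ring, apply Theorem 4 to $K=\mathbb Q(2^{1/d})$ and a prime ideal above $3$, for which $\nu(2^v)=0$.

Finally, apply Theorem 4 to $K=\mathbb Q$ and $p=2$. It shows that rational weights with odd denominators require at least
$$\log_2(n+1)-v\ge\rho_d\log_3(n+1)-1$$
hidden layers. ∎

**Example 16.** Take $d=2$ and $\lambda=\sqrt2$. Two steps of (4) give the types
$$(65)\ \longmapsto\ (2,21)\ \longmapsto\ (2,3,6).$$
The last type has cost $2+6+24=32$. So $2F_{64}$ has a network with five hidden layers over $\mathbb Z[\sqrt2]$. This attains the bound $7-2=5$ of Theorem 4. Over $\mathbb Z$, the bound is $7-1=6$.

*Proof of Corollary 5.* The given $v$ is the one used for $d=2$ in the proof of Theorem 2, and both lower bounds follow as there. For the upper bound, put
$$k=\lceil\log_3(n+1)+\log_2(2[K:\mathbb Q]+3)\rceil.$$
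We first show that $k_{R_{\mathfrak p}}(f)\le k$ for every maximal ideal $\mathfrak p$ of $\mathcal O_K$.

If $\mathfrak p$ lies above $2$, let $d=\nu(2)$, so that $2\le d\le[K:\mathbb Q]$. Apply Theorem 3 with $\lambda=\pi$ and $j=dv$. Its hypothesis holds because $c_d\ge c_2$, and $2^v$ is a unit multiple of $\pi^{dv}$. If $\mathfrak p$ does not lie above $2$, then $1\in2R_{\mathfrak p}$, and we apply Theorem 3 with $\lambda=1$, $d=2$, and $j=2v$.

In either case, choose a positive $s\in\mathcal O_K\setminus\mathfrak p$ that clears the denominators of all weights. Multiplying all weights by $s$ gives a network over $\mathcal O_K$ for $s^{k+1}f$. Thus the ideal
$$\{a\in\mathcal O_K:k_{\mathcal O_K}(af)\le k\}$$
lies in no maximal ideal, and so it contains $1$. ∎

*Proof of Theorem 6.* The case $\lambda=0$ is trivial, and we may assume $\lambda>0$.

Suppose that $\lambda^n\in2\mathcal O_K$. Proposition 13 with $r=n$ and all $a_i=\lambda$ gives $\lambda F_n\in\mathcal M(n-2,1)$. This type has cost $n=2^k$, so Lemma 10 applies.

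Conversely, suppose that $k$ hidden layers suffice, and let $\mathfrak p$ lie above $2$. By Proposition 15 and (6), we have $\lambda^n\in2O$, that is, $\nu(\lambda^n)\ge\nu(2)$. As this holds for every $\mathfrak p$ above $2$, we obtain $\lambda^n\in2\mathcal O_K$. ∎

## 4 Conclusions

The depth needed for a function with integer slopes is not determined by the rational numbers available as weights. Adjoining $\sqrt2$ to $\mathbb Z$ makes no prime invertible, and by Theorem 4 it does not help for $F_n$ itself. Yet it removes a constant fraction of the layers for suitable integer multiples of $F_n$. For these functions, the modular bound of Averkov et al. (2025) at the prime $3$, extended to number fields, is attained up to an additive constant.

Our bounds do not match in general. Over $\mathbb Z[2^{1/d}]$, we have only placed the number of layers saved per factor $2$ between $c_d$ and $d$. We have no separation when $2$ is inert, as for the golden ratio. Nor do we have one for decimal fractions, where the relevant prime is $3$. Theorem 4 leaves room for a much larger gap than the one proved here, which raises the following question.

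**Question 17.** Let $\mathcal A$ be the ring of all real algebraic integers. Is the ratio $k_{\mathbb Z}(f)/k_{\mathcal A}(f)$ bounded over all non-affine functions $f$ that are representable with integer weights?

## References

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

G. Averkov, C. Hojny, and M. Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. *ICLR*, 2025. arXiv:2502.06283.

E. Bakaev, F. Brunck, C. Hertrich, J. Stade, and A. Yehudayoff. Better neural network expressivity: subdividing the simplex. *STOC*, 2026. arXiv:2505.14338.

A. Barvinok. *Integer Points in Polyhedra*. European Mathematical Society, 2008.

D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2023.

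M. Brion. The structure of the polytope algebra. *Tohoku Mathematical Journal*, 49:1–32, 1997.

F. Brunck, C. Hertrich, K. Rueß, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

P. Cheng. Integral multipliers and arithmetic obstructions for two-hidden-layer ReLU maxima. arXiv:2611.27018, 2026.

W. Fulton. *Introduction to Toric Varieties*. Princeton University Press, 1993.

C. Haase, C. Hertrich, and G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. *ICLR*, 2023.

C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *NeurIPS*, 2021.

A. Krishna and V. Uma. The algebraic cobordism ring of toric varieties. *International Mathematics Research Notices*, 2013.

J. Lubin and J. Tate. Formal complex multiplication in local fields. *Annals of Mathematics*, 81:380–387, 1965.

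K. Rueß, G. Averkov, F. Brunck, M. Grillo, C. Hertrich, G. Loho, J. Stade, M. Stargalla, M. Sun, and M. Winter. Shallower ReLU network representations via exact linear algebra. arXiv:2607.21651, 2026.

Tallavarjula and Rastegar. Two hidden layers suffice for exact ReLU representation. Preprint, 2026. Cited as reported by Brunck et al. (2026) and Cheng (2026).

J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.

## A Appendix: Deferred Proofs

Throughout, $R=R_{\mathfrak p}$.

### A.1 Proof of Lemma 7

Add the coordinate hyperplanes to the arrangement, so that all its cones are pointed. Triangulate the resulting fan without adding rays. Each ray is spanned by a vector of $K^n$, and scaling by a power of $\pi>0$ makes this vector primitive.

The *defect* of a maximal cone with generators $u_1,\dots,u_n$ is the non-negative integer $\nu(\det(u_1,\dots,u_n))$. The fan is unimodular if all defects vanish.

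Suppose that some cone has positive defect. Its generators are then linearly dependent modulo $\pi$. So $\sum_ia_iu_i\in\pi R^n$ for some $a_i\in R$ that are not all divisible by $\pi$. We may choose each $a_i$ to be zero or a positive unit, since adding a large multiple of $p$ does not change its residue. Choose $s\ge1$ such that
$$u=\pi^{-s}\sum_ia_iu_i$$
is primitive. It lies in the relative interior of the face $\tau$ spanned by the $u_i$ with $a_i>0$.

Perform the stellar subdivision at $u$. Each maximal cone containing $\tau$ is replaced by at most $n$ cones. Each new cone arises by replacing one generator $u_i$ of $\tau$ by $u$. This multiplies the determinant by $a_i\pi^{-s}$, and hence lowers the defect by $s$. The positive integer $\sum_C(n+1)^{\operatorname{defect}(C)}$ therefore decreases, and the process ends with a unimodular fan. ∎

### A.2 Proof of Part 2 of Proposition 15

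The ring $S$ is regular local, and hence factorial. If $w$ is primitive, then $E(w)$ and $n-1$ of the variables $t_i$ form a system of coordinates for $S$ over $O$. So $E(w)$ is prime. Comparing linear terms shows that $E(w)$ and $E(w')$ can be associates only if $w$ and $w'$ are parallel. It thus suffices to show that $I(\theta)$ has no pole at $E(w)$, for each facet normal $w$.

The summand of a cone $C$ can have such a pole only if $C$ has a facet in $w^\perp$. This facet is unique, and it is shared with exactly one other maximal cone $C'$. So these summands come in pairs.

Order the generators of $C$ and $C'$ so that the first $n-1$ agree, and write $w_i$ and $w_i'$ for the dual bases. Then $w_n'=-\varepsilon w_n$ for a positive unit $\varepsilon$. For $i<n$, the vector $w_i'-w_i$ is orthogonal to the common facet, and so lies in $Rw_n$. In particular, $|\det W_{C'}|=\varepsilon|\det W_C|$.

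Put
$$X=E(w_n),\qquad D=\prod_{i<n}E(w_i),\qquad D'=\prod_{i<n}E(w_i').$$
Then $E(w_n')=[-\varepsilon](X)=XU$ for a unit $U\equiv-\varepsilon\pmod X$. The two summands add up to
$$|\det W_C|\cdot\frac{\theta_CD'U+\varepsilon\,\theta_{C'}D}{XUDD'}.$$
Modulo $X$, we have $D'\equiv D$ by (2), and $\theta_{C'}\equiv\theta_C$ by the definition of $A$. So $X$ divides the numerator. Since $X$ does not divide $UDD'$, the pole cancels. ∎
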